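# A Nearly Logarithmic Approximation for Vehicle Routing with Time Windows of Polynomial Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *vehicle routing problem with time windows* (VRPTW), each of $n$ requests in a symmetric metric space must be visited during its own time interval, using as few vehicles as possible. Suppose the data are integers and no window is longer than $L$, and let $H=\log(nL)$. We give a randomized algorithm that uses $O(H\log^3 H)$ times as many vehicles as the value of the set-covering LP. Its expected running time is polynomial in $L$ and the input size.

When $L$ is polynomial in $n$, this is a polynomial-time $O(\log n\,(\log\log n)^3)$-approximation. The best previous ratio we know of is $O(\log^{3/2}n/\sqrt{\log\log n})$. The LP has integrality gap $\Omega(\log n/\log\log n)$ on such instances, so no guarantee relative to the LP can be better by more than a power of $\log\log n$.

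We also show that some power of $\log n$ is unavoidable, even when one vehicle suffices and $L\le n$. For some $c>0$, no polynomial-time algorithm finds a solution with $c\sqrt{\log n}$ vehicles on these instances, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log n)})$.

**Keywords:** Fleet Minimization, Time Windows, Orienteering, Set-Covering Relaxation, Hardness of Approximation.

## 1 Introduction

### 1.1 Motivation

A carrier that promises delivery times must decide how many vehicles it needs to keep its promises. The standard exact methods for this question use a linear program with one variable per feasible route, following Desrochers, Desrosiers and Solomon [2].

Nagarajan and Ravi [1] studied the worst-case quality of this LP when all windows are equal to $[0,D]$. This case is the *distance constrained vehicle routing problem* (DVRP), for which they gave an $O(\log D)$-approximation. They remarked that for arbitrary windows the integrality gap is still $O(\log n)$, by randomized rounding. They also pointed out that this yields no algorithm, because it requires a nearly optimal LP solution.

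That obstacle is real. The pricing problem of the LP is *orienteering with time windows*, which asks for one route of maximum weight. It was recently shown to have approximation threshold $\Theta(\sqrt{\log n/\log\log n})$, assuming $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$ [3]. Greedy set cover multiplies this factor by $\ln n$, and a better general pricing algorithm is therefore unavailable to reduce the product.

In this paper we come within a power of $\log\log n$ of the existential $O(\log n)$ bound, for windows of polynomial length. We do so without solving the LP or its pricing problem.

### 1.2 Problem formulation

The input consists of a set $V$ of $n\ge2$ requests, a depot $r$, and a symmetric integer distance function $d$ that satisfies the triangle inequality. Distinct requests may be at distance zero. Request $v$ has a window $I_v=[R_v,D_v]$ with integer endpoints. Vehicles leave $r$ at time $0$, move at unit speed, may wait, and must return by time $T$.

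By shrinking windows, we assume that $R_v\ge d(r,v)$ and $D_v\le T-d(r,v)$, and that no window is empty. We write $\ell_v=D_v-R_v$ and set
$$L=\max\{2,\max_v\ell_v\},\qquad H=\log_2(nL).$$

A *point* is a pair $(v,t)$ of a request and a time. It is a *stop* if $t\in I_v$. We write $(u,s)\preceq(v,t)$ if $t-s\ge d(u,v)$; this relation is transitive. A *route* is a sequence of stops, each related by $\preceq$ to the next. By the assumption on the windows, every route can be driven from the depot and back, so we can ignore the depot. The goal is to serve $V$ with the minimum number $OPT$ of routes.

A route lies *between* points $\alpha$ and $\beta$ if $\alpha\preceq\gamma\preceq\beta$ for all its stops $\gamma$. The *excess* of a pair $(u,s)\preceq(v,t)$ is $t-s-d(u,v)$. For $\alpha\preceq\beta\preceq\gamma$, the triangle inequality gives
$$\mathrm{exc}(\alpha,\gamma)\ \ge\ \mathrm{exc}(\alpha,\beta)+\mathrm{exc}(\beta,\gamma).\tag{1}$$

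Identifying routes that serve the same requests, the set-covering relaxation is
$$LP=\min\Big\{\sum_P x_P\ :\ \sum_{P\ni v}x_P\ge1\ \ \forall v\in V,\quad x\ge0\Big\}.$$
We use only one property of it. For any weights $y\ge0$ on $V$, some route has weight at least $y(V)/LP$.

Our one algorithmic black box is *point-to-point orienteering*. Given two locations, a length bound and weights, this problem asks for a heaviest path between the locations within the bound. Bansal et al. [4] give a polynomial-time 3-approximation for unit weights. Scaling the weights and making copies gives a 4-approximation for arbitrary weights.

### 1.3 Our Results

Our main result is a randomized algorithm that finds $O(H\log^3H)\cdot LP$ routes, in expected time polynomial in $L$ and the input size (Section 3). Distances and the horizon $T$ may be exponentially large.

The algorithm covers the requests by *plans* instead of routes. A plan offers alternative ways to spend each time interval, one for each range of window lengths. Nearly heaviest plans can be found efficiently. A vehicle can follow only one alternative at any moment, however, and the difficulty is to choose among them.

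The choice rests on a trade-off. Suppose that during the window of each request, a route has excess about $1/\lambda$ of the window's length. Then windows whose lengths differ by a factor up to $\lambda$ can be handled together (Section 2), which leaves about $\log L/\log\lambda$ levels. The excess can also be converted into spare time for detours. With detours, a level needs to oversample the plans by only $O(\log\lambda+\log\log n)$, instead of $O(\log n)$. The product of these two quantities is nearly $\log L$ for every $\lambda$.

Section 4 contains two lower bounds, both for windows of polynomial length. The first is an integrality gap of $\Omega(\log n/\log\log n)$. The second concerns the promise $OPT=1$. With a common deadline and no return trip, two vehicles can be found under this promise [1, Section 5.2]. With time windows, we rule out every constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also rule out $c\sqrt{\log n}$ unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log n)})$.

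Section 5 treats long windows, service times and capacities.

**Remark:** For exponentially long windows our algorithm is not polynomial. In that case we obtain a polynomial-time algorithm only by allowing a small lateness (Corollary 8). We also leave open where the true threshold lies between $\sqrt{\log n}$ and $\log^{1+o(1)}n$.

### 1.4 Related Work

For orienteering with time windows, Bansal et al. [4] obtained the ratio $O(\log^2n)$. Chekuri, Korula and Pál [5] obtained $O(\log L)$ for integer windows, and Chekuri and Pál [6] obtained $O(\log n)$ in quasi-polynomial time. The ratio $O(\sqrt{\log n/\log\log n})$ of [3] holds in polynomial time for arbitrary data, also in directed graphs. Each of these gives a ratio for VRPTW that is larger by a factor $O(\log n)$. The hardness theorem of [3] is stated for the weight collected by one route. We do not use it.

Better ratios are known in special cases. Friggstad and Swamy [7] give $O(\log D/\log\log D)$ for DVRP. On stars, VRPTW is the machine minimization problem. For it, Chuzhoy et al. [8] give the ratio $O(\sqrt{\log n/\log\log n})$ and a solution with $O(OPT^2)$ machines. Frederickson and Wittman [9] find six vehicles under the promise $OPT=1$ for equal-length windows on trees.

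Several of our ingredients have precedents.

- Excess was introduced by Blum et al. [10]. Joining orienteering paths by dynamic programming is standard [4, 5].
- Skipping segments of geometrically growing excess comes from the deadline TSP algorithm of Friggstad and Swamy [11].
- Sampling tours and attaching the missed requests to them is used by Bosman and Olver [12] for inventory routing. Our weight bound is the nearest-neighbor argument of Rosenkrantz, Stearns and Lewis [13].
- The gap instance is the familiar nested-jobs example from machine minimization.
- The hardness proof combines a recursion in the style of Chuzhoy and Naor [14] with the use of convexity to make paths unique, as in Hesse [15].

## 2 Calm routes

This section gives a pricing algorithm that competes with routes of a restricted kind. We will apply it to modified windows. So here the windows are arbitrary intervals $[p_v,q_v]$ of length at most $L$ with integer endpoints, and stops and routes refer to them. All times are integers. We are given weights $y\ge0$ and two points $\alpha,\beta$.

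For $\theta\ge0$, a route with distinct requests is *$\theta$-calm* if each of its stops $(v,t)$ satisfies two conditions:

- $t\ge p_v+\theta$;
- $\mathrm{exc}(\gamma,(v,t))\le8\theta$ for every earlier stop $\gamma$ whose time is at least $p_v$.

A *leg* is a pair of stops $(a,s)\preceq(z,s')$. Request $v$ is *safe* for this leg if
$$s+d(a,v)\ge p_v\qquad\text{and}\qquad s'-d(v,z)\le q_v.$$
Take any $a$–$z$ path of length at most $s'-s$, and drive it from time $s$ without waiting. It reaches each safe request on it within that request's window.

A *schedule* is a sequence of legs in $\preceq$ order between $\alpha$ and $\beta$. Each leg has such a path and *collects* some safe requests on it. The schedule is *sorted* if its legs form consecutive *batches* with the following properties. Release times of collected requests strictly increase from each batch to the next. Within a batch, deadlines strictly increase from each leg to the next. A sorted schedule collects no request twice, so it yields a route of the same weight.

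Below, a *range* is an interval in the sorted list of distinct release times, or of distinct deadlines. Algorithm *maxCalm* is as follows.

1. For each leg, release range $X$ and deadline range $Y$, run the orienteering algorithm on the safe requests with $p_v\in X$ and $q_v\in Y$.
2. For each $X$ and each pair of stops, find the heaviest sequence of these legs between the two stops whose deadline ranges are disjoint and increasing.
3. Find the heaviest sequence of these batches between $\alpha$ and $\beta$ whose release ranges are disjoint and increasing. Output the resulting route.

**Theorem 1** *Algorithm maxCalm runs in time polynomial in $L$ and the input size. For every $\theta$ and every $\theta$-calm route $Q$ between $\alpha$ and $\beta$, its output has weight $y(Q)/O(1+\log\log L)$ or more.*

**Proof:** There are at most $n(L+1)$ stops. Steps 2 and 3 are longest-path computations in acyclic graphs, whose nodes record the current stop and the end of the last range used. The output has at least a quarter of the weight of any sorted schedule. So the theorem follows from the next lemma.

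**Lemma 2** *Some sorted schedule has weight at least $y(Q)/O(1+\log\log L)$.*

**Proof:** We may assume $Q$ is nonempty, so $\theta\le L$. The excess of a segment of $Q$ means the excess from its first stop to its last.

*Batches.* Cut $Q$ greedily into maximal segments $Q_1,Q_2,\dots$ of excess at most $\theta$. Let $\gamma_i$ be the first stop of $Q_i$ and $\tau_i$ its time. Then $\mathrm{exc}(\gamma_i,\gamma_{i+1})>\theta$.

For a stop $(v,t)$ in $Q_i$, let $k$ be the number of indices $j\le i$ with $\tau_j\ge p_v$. If $k\ge2$, then (1) and calmness give
$$(k-1)\theta<\mathrm{exc}(\gamma_{i-k+1},(v,t))\le8\theta.$$
Hence $0\le k\le8$. Moreover $p_v\in(\tau_{i-k},\tau_{i-k+1}]$, where $\tau_0=-\infty$ and the value after the last $\tau_i$ is $+\infty$.

We will collect only requests with the value of $k$ that has the most weight, losing a factor of 9. Their release times strictly increase with $i$. It remains to turn each $Q_i$ into a batch lying between its first and last stops.

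*Legs.* Fix $Q_i$, with first stop $(a,\tau)$. Every stop $(v,t)$ in it satisfies
$$\tau+d(a,v)\ge t-\theta\ge p_v.$$
So the first safety condition holds for these requests on any leg that starts at a point $\succeq(a,\tau)$. Likewise, a stop that is moved earlier remains a stop as long as it is $\succeq(a,\tau)$.

Put $x_1=x_2=0$ and $x_j=x_{j-1}+x_{j-2}+1$. Cut $Q_i$ greedily into segments $F_1,\dots,F_m$, where $F_j$ is maximal subject to having excess at most $x_j$. The $x_j$ grow geometrically, so $m=O(\log L)$. Let $\varphi_j$ be the first stop of $F_j$ and $s_j$ its time, with $s_{m+1}=\infty$. By maximality and (1),
$$\mathrm{exc}(\varphi_{j-2},\varphi_j)\ge x_j\qquad(3\le j\le m).\tag{2}$$

For a request $v$ in $F_j$, let $\kappa\ge j$ be the index with $q_v\in[s_\kappa,s_{\kappa+1})$. We divide the requests into families, each of which can be collected by one batch.

*Case 1: $\kappa=j$.* Form three families according to $j\bmod3$. For each $j$ in the chosen residue class, use $F_j$ moved earlier by $x_j$ as a leg. By (2), this leg starts at a point $\succeq\varphi_{j-2}$ when $j\ge3$. It therefore follows both $(a,\tau)$ and the previous leg. For $j\le2$ the leg is not moved.

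If $(z,t')$ is the last stop of $F_j$, then each stop $(v,t)$ of $F_j$ satisfies
$$t'-x_j-d(v,z)=t+\mathrm{exc}((v,t),(z,t'))-x_j\le t\le q_v.$$
So $v$ is safe. The deadlines collected on this leg lie in $[s_j,s_{j+1})$, so they increase from leg to leg.

*Case 2: $\kappa>j$.* Form one family for each position $e$ of the highest bit in which $j-1$ and $\kappa-1$ differ. Divide the indices into consecutive blocks of size $2^{e+1}$. Then $j$ is in the first half of a block and $\kappa$ is in the second half of the same block.

For each block, use the segments in its first half, unmoved, as one leg. Every request of the family on this leg has its deadline no earlier than the end of the leg, so it is safe. The deadlines again increase from leg to leg.

There are $3+\lceil\log_2m\rceil$ families. Taking the heaviest one in each $Q_i$ proves the lemma, and with it the theorem. ■

## 3 VRPTW on general metrics

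### 3.1 Plans

Every plan has a *type*. A plan of type $0$ is an ordinary route, and it *claims* the requests on it. The other types are $(+,g)$ and $(-,g)$, for $g\in\{1,2,4,8,\dots\}$ with $2^g\le2L$. There are $O(\log H)$ types.

The *mirror instance* has windows $[-D_v,-R_v]$. Since $d$ is symmetric, reversing time matches its routes with those of the original instance. Plans of type $(-,g)$ are the plans of type $(+,g)$ in the mirror instance, so we describe only the latter.

Let $\lambda=2^g$, $B=\lfloor\log_\lambda L\rfloor$ and $\Lambda=8\lambda^3$. For $0\le b\le B$, put
$$S_b=2\lambda^{b+1},\qquad\sigma_b=S_b/\Lambda=\lambda^{b-2}/4.$$
Request $v$ has *level* $b$ if $\lambda^b\le\ell_v<\lambda^{b+1}$. Requests with $\ell_v=0$ have no level. The *core* $\bar I_v=[\bar R_v,\bar D_v]$ of a level-$b$ request is the largest subinterval of $I_v$ whose endpoints are multiples of $\sigma_b$.

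Given an integer *offset* $o\in[0,S_B)$, the *cells* of level $b$ are the intervals $[o+iS_b,\,o+(i+1)S_b)$ for $i\in\mathbb Z$. Any two cells are nested or disjoint.

A *task* in a level-$b$ cell $C$ has an *entry* $\alpha$ and an *exit* $\beta\succeq\alpha$, which are stops with times in $C$. It also has a possibly empty route $(v_1,t_1),\dots,(v_k,t_k)$ of distinct level-$b$ requests, such that
$$I_{v_i}\subseteq C,\qquad[t_i,t_i+\sigma_b]\subseteq\bar I_{v_i},\qquad\alpha\preceq(v_1,t_1),\qquad(v_k,t_k+\sigma_b)\preceq\beta.$$
Thus a vehicle performing a task can afford a total delay of $\sigma_b$. Deleting requests from a task leaves a task.

A *plan* of type $(+,g)$ consists of an offset and at most one task for each cell. We require that whenever a cell lies entirely before another, the exit of the first task is $\preceq$ the entry of the second. The plan *claims* the requests on the routes of its tasks. A request is on at most one task of a plan, because its level and window determine the cell.

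One vehicle can perform any set of tasks of a plan whose cells are pairwise disjoint. Tasks in nested cells may conflict.

### 3.2 The algorithm

The algorithm relies on two lemmas, proved in Sections 3.3 and 3.4.

**Lemma 3** *Given weights $y\ge0$, one can find a plan that claims weight at least $y(V)/(A\cdot LP)$, where $A=O(\log^2H)$. The time is polynomial in $L$ and the input size.*

For the second lemma, let $\xi=\sqrt{9/8}$ and $W=9\Lambda^6(1+\ln n)$.

**Lemma 4** *Let $\mathcal K$ be a family of tasks of one type and level, possibly from different plans. Suppose each request that appears on them appears on exactly $\mu$ of them, where $\mu\ge2$ is even. In expected polynomial time, one can randomly select some of the tasks and give each a route between its entry and exit, so that:*

1. *these routes serve all the requests;*
2. *for every fixed $Z\subseteq\mathcal K$ with $|Z|\le2\mu$, the number $N_Z$ of selected tasks in $Z$ satisfies $\mathbb E[\xi^{N_Z}]\le4\sqrt W$.*

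Give type $0$ the *quota* 1. Give each type $(\pm,g)$ the quota
$$m_g=4\left\lceil c\Big(H+\frac Hg\log H\Big)\right\rceil,$$
where $c$ is a sufficiently large absolute constant. The sum $M$ of all quotas is $O(H\log H)$. Algorithm *minTW* is as follows.

1. While some request is claimed by fewer than $M$ of the plans found so far, add a plan using Lemma 3. The weight $y_v$ is $2^{-c_v}$, where $c_v$ is the number of plans claiming $v$.
2. Assign each request to a type whose plans claim it at least as often as the quota of that type. Keep exactly that many of these claims, and delete the request from all other plans.
3. For each type $(\pm,g)$, and for $b=B,B-1,\dots,0$, do:
   - (a) Call a task *blocked* if its cell lies inside the cell of an already selected task of the same plan.
   - (b) If some level-$b$ request of this type lies on more than $m_g/2$ blocked tasks, undo step 3 and start it again.
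   - (c) Otherwise keep each such request on exactly $m_g/2$ unblocked tasks. Apply Lemma 4 to those tasks, with $\mu=m_g/2$.
4. Output the plans of type $0$. For every other plan, output the concatenation of the routes given to its selected tasks.

**Theorem 5** *For symmetric distances and integer data, algorithm minTW serves all requests with $O(H\log^3H)\cdot LP$ routes. Its expected running time is polynomial in $L$ and the input size.*

**Proof:** In step 1, the total weight starts at $n$. Each iteration multiplies it by at most $1-1/(2A\cdot LP)$. It exceeds $2^{-M}$ as long as the loop continues. Hence the number of plans is
$$O\big(A\cdot LP\cdot(M+\log n)\big)=O(H\log^3H)\cdot LP.$$
Step 2 is possible because $M$ is the sum of the quotas.

The selected tasks of a plan have disjoint cells, so each plan gives at most one route in step 4. If step 3 finishes, Lemma 4 shows that every request is served. It remains to bound the probability of a restart.

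Fix a request $v$ assigned to type $(\pm,g)$, and let $b$ be its level. For $b'>b$, consider the $m_g$ plans that claim $v$. Each has at most one level-$b'$ task whose cell contains $I_v$. Let $N_{b'}$ be the number of these tasks that get selected, or zero if the attempt ends before level $b'$ is processed. At most $\sum_{b'>b}N_{b'}$ tasks of $v$ are blocked.

Since $m_g=2\mu$, Lemma 4 gives $\mathbb E[\xi^{N_{b'}}]\le4\sqrt W$ conditionally on all earlier choices. Therefore
$$\Pr\Big[\sum_{b'>b}N_{b'}>m_g/2\Big]\le(4\sqrt W)^B\,\xi^{-m_g/2}.$$
We have $B\le H/g$ and $\log W=O(g+\log H)$. So $B\log(4\sqrt W)=O(H+(H/g)\log H)$, and for large $c$ the probability is at most $1/(2n)$. By a union bound, each attempt at step 3 succeeds with probability at least $1/2$. ■

### 3.3 Finding a heavy plan

**Proof of Lemma 3:** We compute the following candidates, in both the original and the mirror instance, and return the heaviest.

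For type $0$, run *maxCalm* between every pair of stops with integer times.

For type $(+,g)$, try all offsets; there are $S_B\le4L^2$ of them. Consider a level-$b$ cell $C$ and stops $\alpha\preceq\beta$ with integer times in $C$. Let $\beta^-$ be $\beta$ moved earlier by $\sigma_b$. Run *maxCalm* between $\alpha$ and $\beta^-$ on the level-$b$ requests with $I_v\subseteq C$, using the windows
$$[\bar R_v,\ \bar D_v-\sigma_b].\tag{3}$$
To make the data integral for this call, multiply all lengths and times by $4\lambda^2$. The window lengths are then at most $16L^3$. The result is a task with entry $\alpha$ and exit $\beta$.

Define $f(C,\alpha,\beta)$ as the weight of this task plus, if $b>0$, the maximum of $\sum_if(C_i,\alpha_i,\beta_i)$. The maximum is over increasing sequences of level-$(b-1)$ cells $C_i\subseteq C$ and stops satisfying
$$\alpha\preceq\alpha_1\preceq\beta_1\preceq\alpha_2\preceq\beta_2\preceq\dots\preceq\beta.$$
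Finally, take the best such sequence of level-$B$ cells, with no outer endpoints. Only cells containing stops matter, so these are longest-path computations of polynomial size. By transitivity, the tasks used form a plan.

For the analysis, take a route $P$ of weight at least $y(V)/LP$. We may assume its requests are distinct and its times are integers. Call a stop $(v,t)$ *late* if $t\ge R_v+\ell_v/2$. Passing to the mirror instance if necessary, the late stops carry at least half the weight of $P$.

For a late stop $(v,t)$, let $e_v$ be the excess to $(v,t)$ from the first stop of $P$ with time at least $R_v$. This is an integer between $0$ and $\ell_v$. The stop has *class* $0$ if $e_v=0$. Otherwise its class is the unique $g\in\{1,2,4,\dots\}$ for which $\lambda=2^g$ satisfies
$$\lambda/2\le\ell_v/e_v<\lambda^2/2.$$
This implies $\lambda\le2L$, so some class carries an $\Omega(1/\log H)$ fraction of the weight.

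If that class is $0$, its stops form a $0$-calm route by (1), and Theorem 1 finishes the proof.

Otherwise fix the class $g$. A stop of this class and of level $b$ satisfies
$$8\sigma_b<e_v<2\lambda^b.\tag{4}$$
Since $\ell_v<S_b/2$, a uniformly random offset puts $I_v$ inside a level-$b$ cell with probability at least $1/2$. Fix an offset that does so for at least half the weight of the class. Call the corresponding stops *good*.

Let $C$ be a level-$b$ cell containing stops of $P$, and let $\alpha$ and $\beta$ be the first and last of them. Let $Q_C$ consist of the good level-$b$ stops in $C$, all moved earlier by $2\sigma_b$. We check that $Q_C$ is a $\theta$-calm route between $\alpha$ and $\beta^-$ for the windows (3), with $\theta=\lambda^b/4$. Let $(v,t)$ be one of these stops before the move.

- Since $R_v\in C$, (1) and (4) give $\mathrm{exc}(\alpha,(v,t))\ge e_v>2\sigma_b$. Hence $\alpha\preceq(v,t-2\sigma_b)\preceq\beta^-$.
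- We have $t-2\sigma_b\le D_v-2\sigma_b\le\bar D_v-\sigma_b$.
- Since the stop is late and $\sigma_b\le\lambda^b/16$, we have $t-2\sigma_b\ge\bar R_v+\lambda^b/2-3\sigma_b\ge\bar R_v+\theta$.
- An earlier stop of $Q_C$ with time at least $\bar R_v$ had time at least $R_v$ in $P$. Its excess to the stop at $v$ is therefore at most $e_v<8\theta$.

By Theorem 1, the task computed for $(C,\alpha,\beta)$ has weight at least $y(Q_C)/O(\log H)$. These triples, over all cells, form a feasible choice in the dynamic program. Each good stop belongs to exactly one $Q_C$. The plan found therefore claims weight at least $y(P)/O(\log^2H)$. ■

### 3.4 Serving one level

**Proof of Lemma 4:** Write $\sigma$ for $\sigma_b$, and let $\rho=\sigma/(8\Lambda^3)$. Requests with the same core form a *group*. A cell contains $\Lambda$ multiples of $\sigma$, so each task meets at most $\Lambda^2$ groups.

We first select tasks at random until little is left to do. The remaining requests are then served by detours.

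*Weights.* Order each group by the nearest-neighbor rule: start anywhere, and repeatedly move to a nearest request of the group that is not yet listed. If $v$ has successor $v'$, set $w_v=\min\{1,d(v,v')/\rho\}$. The last request of a group gets weight 1. Distinct requests $u,v$ of a group then satisfy $d(u,v)\ge\rho\min\{w_u,w_v\}$.

Consider the requests of one group on one task, with weights $w_{(1)}\ge w_{(2)}\ge\cdots$. The first $i$ of them are pairwise at distance at least $\rho w_{(i)}$, and they lie on a path of length at most $\Lambda\sigma$. Hence $(i-1)w_{(i)}\le\Lambda\sigma/\rho=8\Lambda^4$. Summing over $i$ and over the groups, every task has total weight at most
$$\Lambda^2\big(1+8\Lambda^4(1+\ln n)\big)\le W.$$

*Selection rounds.* Initially all requests are *open*. A task is *busy* if its open requests weigh more than 1, and *idle* otherwise. Repeat the following round until no request is open.

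1. While some open request lies on at least $\mu/2$ idle tasks, *freeze* it, and name $\mu/2$ of those tasks its *helpers*. It is then no longer open.
2. Select each busy task independently with probability $1/\mu$. Every open request on a selected task becomes *covered*, and one such task becomes its *owner*.

An idle task stays idle. A task selected in a round has no open requests afterwards. It follows that no helper is selected in any round. Also, all requests that a task helps were open when it first became idle. Therefore
$$\text{each task helps requests of total weight at most }1.\tag{5}$$

A request that is open in step 2 lies on more than $\mu/2$ busy tasks. So it remains open after $t$ rounds with probability at most $(1-1/\mu)^{t\mu/2}\le e^{-t/2}$. In particular, the expected number of rounds is $O(\log n)$.

Let $\tau_K$ be the number of rounds in which task $K$ is busy in step 2. By Markov's inequality, $\Pr[\tau_K>t]\le We^{-t/2}$. Hence
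$$\mathbb E[e^{\tau_K/4}]\le1+\sum_{t\ge0}e^{(t+1)/4}\,We^{-t/2}\le7W.\tag{6}$$

*Jobs.* A *job* is a set of frozen requests from one group that has weight at least 1 and lies on a closed walk of length at most $\sigma$. We form disjoint jobs in two stages.

Take a maximal run of consecutive frozen requests in the order of a group. Scan it from the start, closing a piece whenever the accumulated weight reaches 1. A closed piece lies on a path of length less than $\rho$, so it is a job.

The run may leave a *remainder* of weight $w<1$. Its last request has weight less than 1, so it has a successor $u$. By maximality of the run, $u$ is covered. We *attach* the remainder to $u$. The remainder and $u$ lie on a path of length $\rho w$.

Next, for each selected task $K$, divide its cell into $4\Lambda$ slots of length $\sigma/4$. For each group and slot, consider the requests of that group that $K$ owns and visits in that slot. Collect the remainders attached to them into bundles, closing a bundle whenever its weight reaches 1.

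A closed bundle has weight less than 2. It is connected by the paths of its remainders and the part of $K$ in the slot. These have total length at most $2\rho+\sigma/4\le\sigma/2$, so the bundle is a job.

The remainders not in closed bundles weigh less than 1 for each group and slot. Task $K$ serves them by round trips from the requests to which they are attached. This causes a total delay of at most $\Lambda^2\cdot4\Lambda\cdot2\rho=\sigma$.

The resulting route is feasible. A detour from the stop $(u,t)$ takes place during $[t,t+\sigma]\subseteq\bar I_u$, and it visits only requests with core $\bar I_u$. The exit is still reached in time, by the definition of a task.

*Assigning the jobs.* For each request $v$ in a job $J$, let $J$ send the amount $w_v/w(J)$ to every helper of $v$. Each job sends $\mu/2$ in total. By (5) and $w(J)\ge1$, each task receives at most 1.

By Hall's theorem, we can reserve $\mu/2$ tasks for each job, all helping some request of that job, with no task reserved twice. Each job now selects one of its reserved tasks, uniformly and independently. That task serves the job by one closed walk from a request that the two share. The delay is at most $\sigma$, so this route is feasible as before. All requests are now served.

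*The moment bound.* Fix a nonempty $Z$ with $|Z|\le2\mu$. Let $X$ count its tasks selected in the rounds, and let $Y$ count those selected by jobs. Put $G=\sum_{K\in Z}\tau_K/\mu$.

Consider the value of $(9/8)^Xe^{-G/8}$ as the rounds proceed. In a round, each busy task of $Z$ multiplies it by an independent factor with mean
$$\Big(1+\frac1{8\mu}\Big)e^{-1/(8\mu)}\le1.$$
Thus $\mathbb E[(9/8)^Xe^{-G/8}]\le1$.

Since $|Z|\le2\mu$, the quantity $G/8$ is at most the average of $\tau_K/4$ over $Z$. Convexity and (6) give $\mathbb E[e^{G/8}]\le7W$. By the Cauchy–Schwarz inequality, $\mathbb E[\xi^X]\le\sqrt{7W}$.

Given the rounds, $Y$ is a sum of independent indicators with total mean at most $|Z|/(\mu/2)\le4$. So the conditional mean of $\xi^Y$ is at most $e^{4(\xi-1)}<1.3$. We conclude that $\mathbb E[\xi^{X+Y}]\le1.3\sqrt{7W}\le4\sqrt W$. ■

## 4 Lower bounds

Symbols introduced in this section are local to it.

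### 4.1 Integrality gap

We verify that the nested-jobs example applies to the set-covering LP.

Let $h\ge2$, $q=4h$ and $c_j=q^{h-j}$. For $0\le j\le h$, divide $[0,q^h]$ into *periods* of depth $j$ and length $c_j$. The metric is a star centered at the depot, and $T=q^h$. Each period $[x,x+c_j]$ of depth $j<h$ has one request. It lies on its own edge of length $c_{j+1}$ and has window $[x+c_{j+1},\,x+c_j-c_{j+1}]$.

A vehicle serving this request at time $t$ is on its edge throughout $(t-c_{j+1},t+c_{j+1})$. This interval contains the interior of a period of depth $j+1$. Descending from depth $0$, any solution therefore has $h$ requests no two of which share a vehicle. So $OPT\ge h$.

For a fractional solution, divide each period into $q/2$ consecutive pairs of subperiods. Each request picks one pair of its period uniformly at random. Drop a request if its period lies within the pair picked by a request of smaller depth. This happens with probability at most $h\cdot2/q=1/2$.

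The remaining picks have disjoint interiors, so one vehicle can serve their requests at the midpoints. Doubling this distribution over routes gives $LP\le2$. Since $q^{h-1}\le n\le q^h$, we obtain the following.

**Theorem 6** *The set-covering LP has integrality gap $\Omega(\log n/\log\log n)$, even on stars with $L\le n^2$.*

### 4.2 The $OPT=1$ promise problem

**Theorem 7** *Consider instances with $OPT=1$ and $L\le n$, and randomized polynomial-time algorithms.*

1. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no such algorithm finds a solution with a constant number of routes.*
2. *There is a constant $c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log n)})$, no such algorithm finds a solution with at most $c\sqrt{\log n}$ routes.*

**Proof:** We use the hardness of set cover [16, 17] in the following form. The input has at most $s$ elements, sets $S_1,\dots,S_N$ with $N\le s$, and an integer $k\le N$. For some constant $\gamma>0$, it is NP-hard to distinguish these two cases:

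- YES: some $k$ sets cover all elements;
- NO: no collection of at most $\gamma k\log s$ sets does.

Fix $h\ge1$ with $4h\le\gamma\log s$. We construct an instance that needs one route in the YES case. In the NO case it will need more than $h$ routes, with probability at least $3/4$.

*A random grid.* Let $M=\lceil8shk\ln(2N)\rceil$ and $Y=NM$. Give each position of the grid $\{1,\dots,M\}\times\{1,\dots,Y\}$ an independent, uniformly random element.

For $-Y<y\le Y$ and a *direction* $x\in\{1,\dots,N\}$, the *ray* $(y,x)$ consists of the positions $(i,y+ix)$ with $1\le i\le M$. It *hits* those grid positions on it whose elements belong to $S_x$. Every grid position lies on one ray of each direction.

There are $P=2Yk$ *passages*, $k$ of them for each value of $y$. A passage may use any ray that has its value of $y$.

In the YES case, let the $k$ passages for each $y$ use the directions of the cover. Then every grid position is hit.

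In the NO case, fix a choice of $h$ rays for each passage. These rays have at most $2hkMY$ positions, counted with multiplicity. So at least half the grid positions lie on at most $4hk$ of them. The sets of those rays miss some element, so each such position is unhit with probability at least $1/s$, independently.

All positions are thus hit with probability at most $e^{-MY/(2s)}\le(2N)^{-2hP}$. There are $N^{hP}$ choices of rays. With probability at least $3/4$, therefore,
$$\text{no choice of at most }h\text{ rays per passage hits the whole grid.}\tag{7}$$

*The graph $G$.* Let $Q=MN^2+1$. Each grid position is a vertex. A passage $p$ with value $y$ has two further vertices: $a_p$ at position $(0,y)$, and $b_p$ in column $M+1$.

For each direction $x$, add an $a_p$–$b_p$ path with $M$ inner vertices. Its $i$-th inner vertex has position $(i,y+ix)$. This is the grid vertex if the ray $(y,x)$ hits that position, and a new vertex otherwise. The first $M$ edges have length $Q+x^2$, and the last has length $Q+M(N^2-x^2)$. Every such path has length
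$$Z=(M+1)Q+MN^2.$$
Finally, join $b_p$ to $a_{p+1}$ by a *link* of length $Z'=(M+1)Q$, with indices taken cyclically.

Every edge has length at least $Q$, and $Z<(M+2)Q$. So a walk of length at most $Z$ that uses a link has no other edge. Every other edge changes the column by one. We deduce two facts.

(i) *A walk from $b_p$ to $a_{p+1}$ of length at most $Z'$ visits no grid vertex.* Indeed, a walk without links needs at least $M+1$ edges, and some of these are longer than $Q$.

(ii) *The grid vertices on a walk from $a_p$ to $b_p$ of length at most $Z$ are all hit by one ray of $p$.* Such a walk has exactly $M+1$ edges and advances one column at each step. Let its last edge belong to direction $x$, and the others to directions $x_1,\dots,x_M$. Comparing rows gives $\sum_ix_i=Mx$. The length of the walk is $Z+\sum_ix_i^2-Mx^2$, so strict convexity forces $x_i=x$ for all $i$.

*The recursion.* We define instances $\mathcal J_j$ on rooted graphs, with shortest-path distances and horizons $T_j$. The instance $\mathcal J_0$ has one request, located at the root, with window $[0,0]$. We set $T_0=0$.

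To build $\mathcal J_j$, multiply the lengths in $G$ by $F=2T_{j-1}+1$, and take $a_1$ as the root. Consider the timetable that starts at time $0$ and visits
$$a_1,b_1,a_2,b_2,\dots,a_P,b_P,a_1.$$
It stays for $T_{j-1}$ at each of these vertices. Its travel times alternate between $FZ$ and $FZ'$. Let $T_j$ be the end of the last stay.

For each stay, attach a new copy of $\mathcal J_{j-1}$ by its root to the corresponding vertex. Shift the windows of that copy by the starting time of the stay. In addition, put a request with window $[0,T_j]$ at each grid vertex.

In the YES case, one vehicle follows the timetable along the rays of the cover. By induction it serves each copy during its stay. So one vehicle serves $\mathcal J_j$ and is back at the root at time $T_j$.

Now assume (7). We show by induction that $\mathcal J_j$ needs more than $j$ routes for each $j\le h$, wherever the routes start and end. This is clear for $j=0$.

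Suppose $j$ routes serve $\mathcal J_j$. Each copy of $\mathcal J_{j-1}$ needs at least $j$ routes, so every route has a stop in every copy. Fix one route, and one of its stops in each copy. These stops occur in the order of the timetable.

The time between two successive fixed stops exceeds the timetable's travel time by at most $2T_{j-1}<F$. Lengths in $G$ are integers. So, after deleting the parts inside copies, the corresponding walk in $G$ has length at most $Z$ or $Z'$ respectively. The route cannot serve a grid request before its first fixed stop or after its last, since $F>T_{j-1}$.

By (i) and (ii), all grid requests on this route are hit by a choice of one ray per passage. The $j\le h$ routes together then contradict (7).

*Size.* The instance $\mathcal J_h$ has size and horizon $s^{O(h)}$. Duplicating a request ensures $L\le n$ while keeping $n\le s^{O(h)}$.

For constant $h$ the reduction is polynomial, which proves the first statement. For $h=\lfloor(\gamma/4)\log s\rfloor$ it takes time $s^{O(\log s)}$ and gives $h=\Omega(\sqrt{\log n})$, which proves the second. ■

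## 5 Extensions

### 5.1 Arbitrarily long windows

If a small lateness is allowed, the dependence on $L$ disappears.

**Corollary 8** *Let $0<\epsilon<1$ and $H'=\log(n/\epsilon)$. For symmetric distances, one can serve all requests with $O(H'\log^3(2H'))\cdot LP$ vehicles, missing each deadline and the return time by at most $\epsilon L$. The expected running time is polynomial in $1/\epsilon$ and the input size.*

**Proof:** Let $\delta=\epsilon L/(n+1)$. Round all distances and window endpoints up to multiples of $\delta$, and then add $n\delta$ to every deadline. Rounding up preserves the triangle inequality.

Any original route with distinct requests remains feasible if we round the time of its $i$-th stop up and add $i\delta$. So the LP value does not increase. Conversely, a route of the new instance is late by at most $(n+1)\delta$ in the original one. In units of $\delta$, the new windows have length $O(n/\epsilon)$, and Theorem 5 applies. ■

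### 5.2 Service times and capacities

A service time $p$ at a request can be modeled by moving the request to the end of a new edge of length $p/2$ and shifting its window by $p/2$. Restoring integrality at most doubles $L$.

Vehicle capacities can be handled as in [1, Section 5.1]. Solve the instance without capacities, and then split each route by next-fit packing of its demands. Every subsequence of a route is a route. The number of added vehicles is at most twice the total demand divided by the capacity, and hence at most twice the optimum. The approximation ratio of Theorem 5 therefore holds with both service times and capacities.
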